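# Minimax Limits to Pooling Possibly Similar Densities

Claude

*Autonomous unpublished manuscript*

Some key words: multiple density estimation, multiplicative correction, minimax lower bound, number of modes

## Summary

Ker (2004) estimates each of $Q$ densities by multiplying an estimate of the pooled density $g$ by a kernel estimate of $f_i/g$. The leading bias is governed by $\int\{g(f_i/g)''\}^2$. We find the minimax mean integrated squared error (MISE), up to constants, when this quantity is at most $\delta^2\le1$. The samples are independent and of size $n$, the densities lie in a Sobolev ball of order $s\in(1/2,2]$ on the line, and the ratios $f_i/g$ are bounded. The pooled density may vanish. If it has at most $M$ prominent modes, the rate is
$$\delta^{2/5}n^{-4/5}+(nQ)^{-2s/(2s+1)}+n^{-1}\min(M,n)^{1/(2s+1)},$$
and it is attained without knowledge of $\delta$ or $M$. The last term remains when $g$ is known and $\delta=0$. We also give an example, with $\delta=0$ and eleven modes, in which no common start lets a kernel correction beat the rate available without pooling. This applies to positive, compactly supported kernels with one bandwidth per unit, however the bandwidths are chosen.

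## 1. Introduction

Suppose that unit $i$ supplies a sample $X_{i1},\dots,X_{in}$ from a density $f_i$, for $i=1,\dots,Q$, and that all $N=nQ$ observations are independent. Write $g=Q^{-1}\sum_if_i$, $K_h(u)=K(u/h)/h$ and $R(p)=\|p\|^2=\int p^2$. With $\hat g$ a kernel estimate from the pooled data, the estimator of Ker (2004) is
$$\tilde f_i(x)=\frac1n\sum_{j=1}^nK_h(x-X_{ij})\frac{\hat g(x)}{\hat g(X_{ij})}.\tag{1}$$
It adapts the parametric start of Hjort and Glad (1995) and the bias correction of Jones et al. (1995). The leading terms in its MISE are multiples of $h^4R(g(f_i/g)'')$ and $(nh)^{-1}$. When $R(g(f_i/g)'')=\delta^2$, this suggests an error of order $\delta^{2/5}n^{-4/5}$, in addition to the cost of estimating $g$.

That expansion concerns fixed densities. Our objective is to determine how much of the suggested gain can be guaranteed over all densities that are similar in Ker's sense, both by (1) and by any estimator.

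Rates with one term for a shared function and one for a smooth correction are familiar in transfer learning for regression (Du et al. 2017; Lin and Reimherr 2024). There the smoothness of the correction is measured in a fixed norm. Here it is weighted by the unknown $g^2$, so the correction can change at little or no cost across a deep valley of $g$. Vanishing densities have been studied by Gaïffas (2005), who obtained pointwise regression rates under a degenerate design, and by Patschkowski and Rohde (2016), who shrink the bandwidth where a single density is low. Holzmann and Meister (2026) develop a pointwise theory for local polynomial estimators of a density ratio, and our local fits are of that type. We know of no earlier minimax result for Ker's measure of similarity.

We show that the weight adds a third term to the rate, determined by the number of modes of $g$, and that the three terms are sharp with no logarithmic gap. We then show that (1) can miss this rate by a power of $n$, and that no improvement of the shared start repairs it.

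## 2.0 Minimax Estimation from a Nonparametric Start

Fix $s\in(1/2,2]$ and $b\ge2$. Let $|p|_s^2=(2\pi)^{-1}\int|t|^{2s}|\mathcal Fp(t)|^2dt$, where $\mathcal F$ is the Fourier transform, so that $|p|_2^2=R(p'')$. A density with $|p|_s\le1$ has an integrable transform. It is therefore continuous and bounded by a constant $B=B(s)$.

Let $\mathcal C(\delta,M)$ be the set of $Q$-tuples of densities satisfying the following conditions.

* **(C1)** $|f_i|_s\le1$ for every $i$.
* **(C2)** On the open set $\{g>0\}$, each $r_i=f_i/g$ is at most $b$, has a locally absolutely continuous derivative, and satisfies $\int_{\{g>0\}}(gr_i'')^2\le\delta^2$.
* **(C3)** There are a function $u$ with $u\le g\le2u$ and a partition of the line into at most $2M$ intervals, on each of which $u$ is monotone.

Condition (C3) is our meaning of "at most $M$ prominent modes". It ignores small ripples, and $M=\infty$ means that it is dropped. The bound $b$ expresses overlap. Without it, unrelated densities with separated supports would have $\delta=0$.

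Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $s$ and $b$.

PROPOSITION 1. *For all $n\ge2$, $Q\ge2$, $\delta\in[0,1]$ and $M\in\{1,2,\dots,\infty\}$,*
$$c\rho\le\inf_{\hat f_1,\dots,\hat f_Q}\ \sup_{\mathcal C(\delta,M)}\ \frac1Q\sum_{i=1}^QE\|\hat f_i-f_i\|^2\le C\rho,$$
*where*
$$\rho=\delta^{2/5}n^{-4/5}+N^{-2s/(2s+1)}+n^{-1}(M\wedge n)^{1/(2s+1)}.\tag{2}$$
*The upper bound is attained for each unit by a nonnegative estimator that uses $s$ and $b$ but not $\delta$ or $M$. The first and third terms remain lower bounds if $g$ is revealed.*

In Ker's case, $s=2$, the rate has the order
$$n^{-4/5}\{\delta^2+Q^{-4}+\min(M/n,1)\}^{1/5}.$$
Each mode thus costs as much as $1/n$ of additional roughness. The standard kernel estimator, applied to one sample, already attains $n^{-2s/(2s+1)}$ under (C1). When $M\ge n$, no estimator improves on that order, even if $g$ is known and Ker's leading bias term is zero.

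We prove the lower bound in Section 2.1 and the upper bound in Sections 2.2 to 2.4.

### 2.1 The Lower Bound

Fix an infinitely differentiable, symmetric, unimodal density $\phi$ that is positive exactly on $(-1/2,1/2)$. Put $\psi(x)=x\phi(x)/2$, so that $\int\psi=0$ and $|\psi|\le\phi/4$. Let $\phi_T(x)=\phi(x/T)/T$, and fix $T_0\ge8$ such that $|\phi_T|_s\le1/2$ for $T\ge T_0$.

Hölder's inequality gives $|p|_s\le\|p\|^{1-s/2}\|p''\|^{s/2}$. Hence, for summands with nonoverlapping supports and $\|\chi_j\|,\|\chi_j''\|\le C$,
$$\Big|\sum_{j=1}^Da\chi_j\Big(\frac{\cdot-x_j}{\ell}\Big)\Big|_s\le CaD^{1/2}\ell^{1/2-s}.\tag{3}$$

We use the following form of Assouad's argument (Tsybakov 2009, Chapter 2).

LEMMA 1. *Let $g_*$ be a density. Let $p_1,\dots,p_D$ have nonoverlapping supports, with $\int p_j=0$ and $|p_j|\le g_*/4$. Consider either of two families indexed by signs $\sigma$.*

*(A) For $k\le Q/2$, the densities $f_{2k-1}$ and $f_{2k}$ are $g_*\pm\sum_j\sigma_{kj}p_j$. If $Q$ is odd, $f_Q=g_*$. Also $\int p_j^2/g_*\le1/(32n)$.*

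*(B) Every $f_i$ equals $g_*+\sum_j\sigma_jp_j$, and $\int p_j^2/g_*\le1/(32N)$.*

*Over either family, the maximal average MISE of any estimators is at least $\sum_j\|p_j\|^2/6$.*

*Proof.* Changing one sign changes the law of each affected observation by a chi-squared divergence of at most $(16/3)\int p_j^2/g_*$. It affects $2n$ observations in (A) and $N$ in (B). The two joint laws therefore have Kullback–Leibler divergence at most $1/3$, and total variation distance at most $1/2$.

Under independent uniform signs, any guess at a given sign is thus wrong with probability at least $1/4$. Guess the sign whose density is closer to $\hat f_i$ on the support of $p_j$. A wrong guess forces a squared error of at least $\|p_j\|^2$ there. Sum over $j$, and note that at least two thirds of the units are perturbed. ∎

*The mode term.* Put $D=M\wedge n$, $\ell=LD^{-1/(2s+1)}$ and $\theta^2=D/(2n)$. Use family (A) with
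$$g_*(x)=\frac1{D\ell}\sum_{j=1}^D\phi(x/\ell-j),\qquad p_j(x)=\frac{\theta}{D\ell}\psi(x/\ell-j).$$
By (3), $|f_i|_s\le CL^{-s-1/2}\le1$ for a large constant $L$. The pooled density is $g_*$, which has $D$ modes. Each $r_i$ is at most $5/4$ and is affine on every component of $\{g_*>0\}$, so (C2) holds with $\delta=0$. Finally, $\int p_j^2/g_*\le\theta^2/(16D)=1/(32n)$ and
$$\sum_j\|p_j\|^2=\frac{\|\psi\|^2}{2n\ell}=\frac{cD^{1/(2s+1)}}n.$$

*The curvature term.* If $n\delta^2<1$, this term is below $1/n$ and is already covered. Otherwise put $D=\lceil(n\delta^2)^{1/5}\rceil$, and use family (A) with
$$g_*=\phi_{T_0},\qquad p_j(x)=a\psi(Dx-j+1/2),\qquad a=\gamma(D/n)^{1/2}.\tag{4}$$
The perturbations are supported in $[0,1]$, where $g_*$ is smooth and bounded away from zero. For $P=\sum_j\pm p_j$ it follows that
$$|P|_s+\|g_*(P/g_*)''\|\le CaD^2\le C\gamma\delta.$$
Also $|p_j|\le C\gamma g_*$ and $\int p_j^2/g_*\le C\gamma^2/n$. For a small constant $\gamma$, all the conditions hold with $M=1$, and $\sum_j\|p_j\|^2=a^2\|\psi\|^2\ge c\delta^{2/5}n^{-4/5}$.

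In both constructions $g$ does not depend on the signs, so revealing it does not help.

*The pooled term.* Use family (B) and (4), now with $D=\lceil N^{1/(2s+1)}\rceil$ and $a=\gamma(D/N)^{1/2}$. Then $|P|_s\le CaD^s\le C\gamma$, $|p_j|\le C\gamma g_*$ and $\int p_j^2/g_*\le C\gamma^2/N$. For small $\gamma$, (C1) holds, every $r_i$ equals one, and (C3) holds with $M=1$ and $u=3g_*/4$. Lemma 1 gives the bound $cN^{-2s/(2s+1)}$.

The largest of the three bounds is at least $c\rho$.

### 2.2 Valleys of the Start

Divide the line into cells $[j\ell,(j+1)\ell)$. For a cell $J$ write $m_J=\sup_Jg$. Call $J$ *steep* if $m_J>4\inf_Jg$, and *flat* if $0<m_J\le4\inf_Jg$. On a flat cell, (C2) controls the ordinary curvature of $r_i$. The next lemma shows that the steep cells are collectively low. Put
$$S_1(\ell)=\sum_{J\text{ steep}}m_J,\qquad S_2(\ell)=\sum_{J\text{ steep}}m_J^2.$$

LEMMA 2. *Under (C1), $S_2(\ell)\le C\ell^{2s-1}$. If (C3) also holds, then $S_1(\ell)\le CM^{1/2}\ell^{s-1/2}$.*

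*Proof.* Let $J^*$ be the closed interval of length $5\ell$ concentric with $J$. Write $g=q_0+\sum_{j\ge1}q_j$ by restricting $\mathcal Fg$ to $|t|\le1/\ell$ and to $2^{j-1}/\ell<|t|\le2^j/\ell$. Since $|g|_s\le1$, we have $\|q_0''\|\le\ell^{s-2}$ and, for $j\ge1$,
$$\|q_j\|\le(2^{j-1}/\ell)^{-s},\qquad\|q_j'\|\le(2^j/\ell)\|q_j\|.$$
The inequality $\sup_Iq^2\le|I|^{-1}\int_Iq^2+2\int_I|qq'|$ then gives $\sum_J\sup_{J^*}q_j^2\le C(2^j/\ell)^{1-2s}$. As $s>1/2$, Minkowski's inequality yields
$$\sum_J\sup_{J^*}(g-q_0)^2\le C\ell^{2s-1}.$$

For a steep $J$, take $x,y$ in its closure with $g(x)=m_J$ and $g(y)<m_J/4$. The point $z=3y-2x$ lies in $J^*$. Since $g(z)\ge0$,
$$m_J\le2g(x)-3g(y)+g(z)\le6\sup_{J^*}|g-q_0|+5\ell^{3/2}\|q_0''\|_{L^2(J^*)}.$$
The last step expands $q_0$ about $y$, where the affine part cancels. Squaring and summing proves the first claim.

For the second claim, at most $2M-1$ cells meet more than one interval of the partition in (C3). Consider the steep cells inside a single interval. Each has $\sup_Ju\ge m_J/2>2\inf_Ju$. In the direction of decreasing $u$, the values $\sup_Ju$ therefore at least halve from one steep cell to the next. Because $u$ is bounded, there is a first such cell, and the sum of their $m_J$ is at most four times the first.

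Thus $S_1$ is at most four times a sum of $m_J$ over at most $4M$ distinct steep cells. By the Cauchy–Schwarz inequality, $S_1\le8(MS_2)^{1/2}$. ∎

### 2.3 Choosing the Correction

Fix a unit and omit its subscript. We fit $r$ linearly on nested cells and select a cell by intersecting confidence intervals, as in Goldenshluger and Nemirovski (1997). The confidence level grows with depth, a device related to the thresholds of Delyon and Juditsky (1996).

Given $h\in(0,1]$, let the cells at level $k\ge0$ have length $\ell_k=2^{-k}h$, and put $t_k=2(k+1)$. For a level $k$ cell $J$ with midpoint $x_J$, let $z(x)=(1,(x-x_J)/\ell_k)^\top1_J(x)$ and
$$\hat G=\frac1N\sum_{\text{pooled data}}z(X)z(X)^\top,\qquad\hat a=\frac1n\sum_{\text{own data}}z(X).$$
The entry $\hat p=\hat G_{11}$ is the pooled proportion in $J$. For $x\in J$, let $\hat r_J(x)$ be $z(x)^\top\hat G^{-1}\hat a$ truncated to $[0,b]$, or zero if $\hat G$ is singular. Define
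$$I_k(x)=\{y\in[0,b]:|y-\hat r_J(x)|\le\lambda\},\qquad\lambda=\kappa\{t_k/(n\hat p)\}^{1/2},$$
with $\lambda=\infty$ if $\hat p=0$. The constant $\kappa$ depends only on $b$ and is chosen below.

For all sufficiently large $k$, $I_k(x)=[0,b]$. Let $\hat r_h(x)$ be the midpoint of $\bigcap_{k\ge j}I_k(x)$, for the smallest $j$ making this intersection nonempty.

LEMMA 3. *Under (C1) and (C2),*
$$E\int g^2(\hat r_h-r)^2\le C\{\delta^2h^4+(nh)^{-1}+\Psi(h)\},$$
*where*
$$\Psi(h)=\sum_{k\ge0}\min\{\ell_kS_2(\ell_k),\ (k+1)S_1(\ell_k)/n\}.$$

*Proof.* Fix $x$ with $g(x)>0$. By continuity, there is a first level $j(x)$ at which the cell containing $x$ is flat. All later cells containing $x$ are also flat. Put
$$v_k=\min\{1,\ t_k/(ng(x)\ell_k)\}.$$

*Bias on a flat cell.* Let $J\ni x$ have level $k\ge j(x)$. Write $G=E\hat G=\int zz^\top g$, $a=E\hat a=\int zgr$ and $p=\int_Jg$. Flatness gives $g(x)\ell_k/4\le p\le4g(x)\ell_k$, and $g\ge p/(4\ell_k)$ on $J$. Hence the smallest eigenvalue of $G$ is at least $p/48$, and $|G^{-1}a|\le C$.

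The map $r\mapsto z(x)^\top G^{-1}a$ reproduces affine functions and is bounded by $60\sup_J|r|$. Subtracting a tangent line from $r$ gives
$$|z(x)^\top G^{-1}a-r(x)|\le\beta_k:=61\ell_k^{3/2}\|r''\|_{L^2(J)}.$$

*Coverage.* Bernstein's inequality applies to the independent, though not identically distributed, pooled observations. Outside an event of probability $Ce^{-t_k}$, it gives
$$|\hat a-a|+\|\hat G-G\|\le C\{(pt_k/n)^{1/2}+t_k/n\}.\tag{5}$$
Assume (5), and let $C_1$ be a large constant.

If $np<C_1t_k$, then $n\hat p\le Ct_k$. For large $\kappa$ this makes $\lambda\ge b$, so $r(x)\in I_k(x)$.

If $np\ge C_1t_k$, then $p/2\le\hat p\le2p$ and the smallest eigenvalue of $\hat G$ is at least $p/96$. From
$$\hat G^{-1}\hat a-G^{-1}a=\hat G^{-1}\{\hat a-a-(\hat G-G)G^{-1}a\}$$
we obtain, for large $\kappa$,
$$|\hat r_J(x)-r(x)|\le\beta_k+C\{t_k/(np)\}^{1/2}\le\beta_k+\lambda/2.$$
Failure to cover $r(x)$ then requires $\beta_k>\lambda/2$, which implies $v_k\le C\beta_k^2$. Combining the cases,
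$$P\{r(x)\notin I_k(x)\}\le1\{v_k\le C\beta_k^2\}+Ce^{-t_k}.\tag{6}$$

*Length.* The length $W_k$ of $I_k(x)$ is at most $\min(b,2\lambda)$. Chernoff's bound gives $P(\hat p<p/2)\le e^{-Np/8}\le C(np)^{-2}$. Therefore
$$EW_k^4\le Cv_k^2.\tag{7}$$

*Selection.* Let $k_*$ be the smallest level, not below $j(x)$, from which all intervals cover $r(x)$. Both $r(x)$ and $\hat r_h(x)$ belong to $I_{k_*}(x)$. Consequently,
$$\{\hat r_h(x)-r(x)\}^2\le W_{j(x)}^2+\sum_{k\ge j(x)}W_{k+1}^2\,1\{r(x)\notin I_k(x)\}.$$
Apply the Cauchy–Schwarz inequality, (6), (7) and $v_{k+1}\le4v_k$. Since $\sum_kt_k2^ke^{-t_k/2}<\infty$, we get
$$E\{\hat r_h(x)-r(x)\}^2\le C\Big\{v_{j(x)}+\frac1{ng(x)h}+\sum_{k\ge j(x)}\beta_k^2\Big\}.\tag{8}$$

*Integration.* Multiply (8) by $g(x)^2$ and integrate. The middle term contributes $C/(nh)$. On a flat level $k$ cell, $\int_Jg^2\beta_k^2\le C\ell_k^4\int_J(gr'')^2$, so the last term contributes at most $C\delta^2h^4$.

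For the first term, the set $\{j(x)=0\}$ contributes at most $C/(nh)$. The set $\{j(x)=k+1\}$ is contained in the steep level $k$ cells. On each of these,
$$\int_Jg^2v_{k+1}\le\min\{\ell_km_J^2,\ 2t_{k+1}m_J/n\}.$$
Summing over cells and levels gives at most $C\Psi(h)$. ∎

### 2.4 Smoothing Parameter Considerations

Lemma 2 and $s>1/2$ give
$$\Psi(h)\le C\min\{h^{2s},\ M^{1/2}h^{s-1/2}/n\}.$$
Let
$$h_*=\min\{(n\delta^2)^{-1/5},\ (M\wedge n)^{-1/(2s+1)}\}\in[n^{-1/2},1].$$
For $h\in(h_*/2,h_*]$, every term in Lemma 3 is at most $C/(nh_*)\le C\rho$. Here we use the second bound on $\Psi$ when $M\le n$, and the first when $M>n$. It remains to estimate $g$ and to select $h$.

Use the first $\lfloor n/2\rfloor$ observations of every unit to compute the corrections $\hat r_h$ and a pooled Epanechnikov estimate $\hat g$. Give $\hat g$ the bandwidth $h_p=N^{-1/(2s+1)}$ and truncate it at $B$. Before truncation, its integrated variance is at most $C/(Nh_p)$. Its integrated squared bias is at most $Ch_p^{2s}$, because $|1-\mathcal FK(t)|\le C|t|^s$. Thus $E\|\hat g-g\|^2\le CN^{-2s/(2s+1)}$.

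Form the candidates $F_j=\hat g\,\hat r_{2^{-j}}$ for $0\le j\le\lceil\log_2n\rceil$. They satisfy
$$\|F_j-f\|^2\le2b^2\|\hat g-g\|^2+2\int g^2(\hat r_{2^{-j}}-r)^2.\tag{9}$$

We select among them by a standard hold-out argument. Let $P_m$ average over the unit's remaining $m=\lceil n/2\rceil$ observations, and let $P$ denote expectation under $f$. With $\tau=2(4+b)B$, choose $\hat\jmath$ to minimize
$$\|F_j\|^2-2P_mF_j+\tau j/m.$$
Condition on the candidates, and fix $j$ and $y>0$. We have $0\le F_k\le bB$ and $f\le B$. By Bernstein's inequality and a union bound, with probability at least $1-2e^{-y}$,
$$2(P_m-P)(F_k-F_j)\le\tfrac14\|F_k-F_j\|^2+\tau(k+y)/m\quad\text{for all }k.$$
On this event, the definition of $\hat\jmath$ gives
$$\|F_{\hat\jmath}-f\|^2\le3\|F_j-f\|^2+2\tau(j+y)/m.$$
Integrating over $y$,
$$E\|F_{\hat\jmath}-f\|^2\le\min_j\{3E\|F_j-f\|^2+C(j+1)/n\}.\tag{10}$$
For $h=2^{-j}$ the last term is at most $C/(nh)$. Taking $h\in(h_*/2,h_*]$ in (9) and (10) completes the proof of Proposition 1. ∎

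### 2.5 Support Considerations

The densities giving the mode term spread over a longer interval as $M\wedge n$ grows. On a fixed interval, the effect of the valleys depends on smoothness.

PROPOSITION 2. *Drop (C3), and require all densities to be supported in $[-T,T]$, where $T$ is a sufficiently large constant on which $c$ and $C$ may depend. If $s>1$, Proposition 1 holds with the third term of (2) replaced by $1/n$. If $s<1$, it holds with that term replaced by $n^{-2s/(s+1)}$ in the lower bound and by $(\log n/n)^{2s/(s+1)}$ in the upper bound.*

For $s<2/3$, the order $n^{-4/5}$ is therefore unattainable even with bounded support, a known start and $\delta=0$.

*Proof.* For $\ell\le1$ there are at most $C/\ell$ steep cells, so Lemma 2 and the Cauchy–Schwarz inequality give $S_1(\ell)\le C\ell^{s-1}$. If $s>1$, then $\Psi(h)\le C/n$. If $s<1$, split the sum defining $\Psi$ at $\ell_*=(\log n/n)^{1/(s+1)}$ to get
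$$\Psi(h)\le C\{\ell_*^{2s}+\ell_*^{s-1}(\log n)/n\}\le C\ell_*^{2s}.$$
Now use Lemma 3, (9) and (10) with $h$ of order $\min\{1,(n\delta^2)^{-1/5}\}$.

The constructions of Section 2.1 with $M=1$ have fixed support. They give the first two terms and $1/n$.

For $s<1$, put $D=\lceil n^{1/(s+1)}\rceil$ and $a=\gamma D/n$. Add to $(1-a)\phi_{T_0}$ a row of $D$ translates of $a\phi(D\,\cdot)$, filling a unit interval outside its support. Let the $p_j$ be the corresponding translates of $a\psi(D\,\cdot)$. By (3), the perturbed row has seminorm at most $CaD^s\le C\gamma$. Also $\int p_j^2/g_*\le\gamma/(16n)$, and the ratios are affine on each component. For small $\gamma$, Lemma 1(A) gives the bound $ca^2\ge cn^{-2s/(s+1)}$. ∎

## 3.0 A Worst Case Scenario for Kernel Corrections

Ker (2004, Section 2.4) suggests more refined estimators of the start. To cover these, consider all functions of the form
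$$\tilde f_i(x)=A(x)\sum_{j=1}^n\omega_{ij}K_{h_i}(x-X_{ij}),\qquad A\ge0,\quad\omega_{ij}\ge0,\quad h_i>0.\tag{11}$$
The start $A$ is common to the units. This form includes (1), with or without normalization, and its refinements whenever the units share a start. Assume that $K$ is bounded, is continuous and positive on $(-1,1)$, and vanishes outside $[-1,1]$. Constants in this section may depend on $K$.

PROPOSITION 3. *Let $n,Q\ge2$.*

*(a) There is a member of $\mathcal C(0,11)$ for which, with probability one, every choice in (11) satisfies*
$$\frac1Q\sum_{i=1}^Q\|\tilde f_i-f_i\|^2\ge cn^{-2s/(2s+1)}.\tag{12}$$

*(b) For large $n$, there is a member of $\mathcal C(0,11)$, supported in an interval not depending on $n$ or $Q$, for which (12) holds in expectation under the following restriction. We have $h_i=h$ and $\omega_{ij}=c_i\omega(X_{ij})$, where $h$, $\omega$ and a bounded $A$ are determined by the unlabelled pooled sample. The scalars $c_i\ge0$ are unrestricted.*

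In (a), the start, weights and bandwidths may all be chosen with knowledge of the true densities. By Proposition 1, the minimax risk over $\mathcal C(0,11)$ is smaller than (12) by a factor of order $\min\{Q^{2s/(2s+1)},n^{1/(2s+1)}\}$.

*Proof.* Put $h_0=n^{-1/(2s+1)}$ and $\eta=1/200$. Choose $\epsilon\le\eta/2$ so that $K(v)/K(v')\le\sqrt2$ whenever $|v|,|v'|\le1-\eta/2$ and $|v-v'|\le\epsilon$. Let $\ell=\epsilon h_0$ and $a=\gamma\ell^{s-1/2}$. Take $T=T_0nh_0$ in (a), and $T=T_0$ in (b). With $x_k=100T(2^k-1)$, define
$$g(x)=(1-10a\ell)\phi_T(x)+a\sum_{k=1}^5\Big\{\phi\Big(\frac{x-x_k}\ell+\frac12\Big)+\phi\Big(\frac{x-x_k}\ell-\frac12\Big)\Big\}.$$
This consists of a bulk centred at $x_0=0$ and five pairs of narrow bumps.

Let $r_1$ be $1$ on the bulk, $3/2$ on each left bump and $1/2$ on each right bump. Put $r_2=2-r_1$. Repeat this for each successive couple of units, and give any remaining unit the ratio one. For small $\gamma$, we have $10a\ell\le1/2$, and (3) shows that the densities $gr_i$ belong to $\mathcal C(0,11)$.

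There are at least $Q/3$ couples. It therefore suffices to bound the summed errors of units 1 and 2 below by $ch_0^{2s}=c/(nh_0)$.

*Both bandwidths at least $h_0$.* Say that $h\ge h_0$ spoils pair $k$ if $|x_k-y|/h\in(1-\eta,1+\eta)$ for some $y$ in the support of $g$. Such a $y$ cannot belong to pair $k$, so it lies within $T/2$ of some $x_{k'}$ with $k'\ne k$.

Writing $d=|2^k-2^{k'}|\le31$, we find $0.99<h/(100Td)<1.011$. Hence $d$ is the integer nearest to $h/(100T)$. Since $d$ determines $\{k,k'\}$, each bandwidth spoils at most two pairs. Some pair $k$ is therefore spoiled by neither $h_1$ nor $h_2$.

For $|x-x_k|\le\ell$ and $i=1,2$, the numbers $K_{h_i}(x-X_{ij})$ and $K_{h_i}(x_k-X_{ij})$ either both vanish or are within a factor $\sqrt2$. With $\alpha_i=\sum_j\omega_{ij}K_{h_i}(x_k-X_{ij})$, it follows that on this pair
$$\alpha_iA/\sqrt2\le\tilde f_i\le\sqrt2\,\alpha_iA.$$
If $\alpha_1\le\alpha_2$, then $\tilde f_1\le2\tilde f_2$ there. On the left bump,
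$$g/2=f_1-2f_2\le|\tilde f_1-f_1|+2|\tilde f_2-f_2|.$$
The two squared errors thus sum to at least $g^2/20$, whose integral over the bump is $a^2\ell\|\phi\|^2/20=ch_0^{2s}$. If $\alpha_2\le\alpha_1$, use the right bump. This argument applies to both (a) and (b).

*A smaller bandwidth in (a).* If $h_i<h_0$, then $\tilde f_i$ vanishes outside a set of length $2nh_0\le T/4$. On $[-T/4,T/4]$ we have $f_i\ge\phi(1/4)/(2T)$. The squared error is therefore at least $c/T\ge c/(nh_0)$. This proves (a).

*A smaller bandwidth in (b).* Let $y_1,\dots,y_m$ be the ordered bulk observations of units 1 and 2. Condition on these values, on the two units' other observations with their labels, and on all remaining samples. This fixes $h$, $A$, $\omega$ and the bulk counts $n_1,n_2$. Since $f_1=f_2$ on the bulk, the set $\mathcal S$ of indices belonging to unit 1 is uniform among subsets of size $n_1$.

Suppose $h<h_0$, and take all norms over $[-T/2,T/2]$. There $f_1=g$ and $\tilde f_1=c_1V$, where
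$$V=\sum_{j\in\mathcal S}w_j,\qquad w_j(x)=A(x)\omega(y_j)K_h(x-y_j)\ge0.$$
Put $w=\sum_{j\le m}w_j$. If $w=0$, the error is $\|g\|^2\ge c$. Otherwise let $\Pi$ be the projection orthogonal to $g$. Computing the distance from $g$ to the span of $V$, and using $0\le V\le w$, gives
$$\|c_1V-g\|^2\ge\|g\|^2\|\Pi V\|^2/\|w\|^2.\tag{13}$$
Sampling without replacement gives
$$E\|\Pi V\|^2=\frac{n_1n_2}{m(m-1)}\sum_j\|\Pi w_j\|^2+\frac{n_1(n_1-1)}{m(m-1)}\|\Pi w\|^2.$$
Each $w_j$ is supported in an interval of length $2h_0$, and $g$ is bounded. For large $n$, the Cauchy–Schwarz inequality therefore gives $\|\Pi w_j\|^2\ge\|w_j\|^2/2$.

Let $H$ be the event that $n_1,n_2\ge n/2$ and that no interval of length $2h_0$ contains more than $Cnh_0$ of the $y_j$. Apply Chernoff's bound to $O(1/h_0)$ covering intervals. Since $nh_0\ge n^{1/2}$ and the bulk mass tends to one, $P(H)\to1$.

On $H$, we have $n_1n_2/\{m(m-1)\}\ge1/16$ and $\|w\|^2\le Cnh_0\sum_j\|w_j\|^2$. The conditional expectation of (13) is then at least $c/(nh_0)$. Together with the case $h\ge h_0$, this proves (b). ∎

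## 4.0 Conclusions

For bounded ratios and Sobolev smoothness $s\in(1/2,2]$, the best guaranteed accuracy under Ker's measure of similarity is given by (2). Besides the curvature of the correction and the error of the start, it contains a cost for the modes of the pooled density. That cost can cancel the entire gain in rate.

With few modes the available gain is large, but a correction of the form (11) cannot guarantee it, even from an exact start. A correction that refines its scale near the valleys does. The worst cases here vary with $n$, so they do not contradict expansions at fixed densities. We have not optimized the constants or examined numerical performance.
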